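\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Parb}{\mathcal{P}_{\rm arb}}
\newcommand{\Peuc}{\mathcal{P}_{\rm euc}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\allowdisplaybreaks

\title{\bf The Price of Time-Scale Separation: Minimax Bounds for Two-Time-Scale Stochastic Approximation with Arbitrary Norm Contractions}
\author{Claude}
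\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-time-scale Stochastic Approximation (SA) is usually run with step sizes whose ratio $\beta_k/\alpha_k$ tends to zero. For non-linear contractive mappings, the known lower bounds concern the last iterate under constant or polynomial step sizes. They leave open whether adaptive step sizes, averaging or extrapolation can recover a mean square error of $\OO(1/n)$. We show that they cannot. If $\beta_k\le\eps_k\alpha_k$ for a non-increasing sequence $\eps_k$, the minimax error is of order $1/(1+\sum_{k<n}\eps_k)$. The minimum is over all adaptive step sizes and all estimators that see the entire trajectory and the realized noise. We also find the sharp dependence on both contraction factors, which separates the max-norm from the Euclidean norm. The proof uses a reciprocal Lyapunov function to show that the iterates stay out of a neighborhood of the solution. Finally, we give a parameter-free schedule with an increasing ratio that attains $\OO(1/n)$, and apply it to SSP Q-Learning and to learning Generalized Nash Equilibria (GNE).
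\end{abstract}

\section{Introduction}
Stochastic Approximation (SA) solves fixed point equations from noisy evaluations. Many algorithms in Reinforcement Learning (RL) and game theory solve two nested equations at once, through the iterations
\begin{equation}\label{iter}
\begin{aligned}
x_{k+1}&=x_k+\alpha_k\big(f(x_k,y_k,Z_k)-x_k+M_{k+1}\big),\\
y_{k+1}&=y_k+\beta_k\big(g(x_k,y_k,Z_k)-y_k+M'_{k+1}\big),
\end{aligned}
\end{equation}
where $Z_k$ is a Markov chain and $M_{k+1},M'_{k+1}$ are martingale differences. The classical prescription is $\beta_k/\alpha_k\to0$ \cite{Borkar}. It guarantees that $x_k$ is eventually fast enough to track $y_k$, whatever the system parameters are.

Chandak, Haque and Bambos \cite{CHB} analyzed \eqref{iter} for contractions in arbitrary norms. They bounded the mean square error by $\OO(n^{-2/3})$ when $\beta_k/\alpha_k$ is of order $k^{-1/3}$, and by $\OO(1/n)$ when the ratio is a small constant and the slow iteration has no noise. They asked whether $\OO(1/n)$ is possible when the ratio tends to zero.

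For standard step sizes, the last iterate is now known to have a bias of order $\sqrt{\alpha_n}$ in the worst case \cite{SA,LBG}. A bias can often be estimated and subtracted, however, and a step size rule that watches the iterates can sometimes avoid it altogether (Remark \ref{rem:scalar}). We therefore ask what can be learned from \eqref{iter} by any means when only the separation is prescribed. The answer is that a step taken under the constraint $\beta_k\le\eps_k\alpha_k$ is worth $\eps_k$ samples.

We make the following contributions.
\begin{enumerate}
\item We prove a lower bound of order $1/(1+\sum_{k<n}\eps_k)$ for all adaptive step sizes and all estimators. It holds with i.i.d.\ additive noise and a scalar, noiseless slow iteration. If $\eps_k\to0$, then every procedure misses the rate $1/n$ on some fixed instance.
\item We show that this rate is attained under the assumptions of \cite{CHB}. For bounded martingale noise, the two bounds also match in the noise level, the Lipschitz constant and both contraction factors. Arbitrary norms cost exactly one more factor of $1/(1-\lambda)$ than the Euclidean norm, where $\lambda$ is the fast contraction factor.
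\item We deduce that the rate $n^{-2/3}$ of \cite{CHB} is minimax optimal for the separation used there, even if several runs are combined by extrapolation.
\item We show that the separation can be dropped without knowing any system parameter. A deterministic schedule that depends only on the horizon gives $\OO(1/n)$ for every instance, including all three applications of \cite{CHB}.
\end{enumerate}

\subsection{Related Work}
For linear mappings, the slow iterate attains the rate $1/n$ under separation \cite{KT}, and this extends to locally linear mappings \cite{HLZ}. For Lipschitz mappings in the Euclidean norm, Doan \cite{Doan} obtained $\OO(n^{-2/3})$. Chandak \cite{Chandak} improved this to $\OO(\alpha_n)$ for polynomial step sizes and to $\OO(1/n)$ for a small constant ratio, and indicated that the method extends to the setting of \cite{CHB}. Our upper bounds use his averaged noise technique, which also appears in \cite{BC}, together with the Poisson equation argument of \cite{CHB}.

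The closest lower bounds are due to Sarkar and Aggarwal \cite{SA}, for polynomial step sizes, and to Lamouri, Baudry and Gast \cite{LBG}, for constant step sizes. Both show that the last iterate of a scalar example has mean square error of the order of the fast step size. The authors of \cite{SA} stress that their bound is not information-theoretic, and they remove the bias in a model where the non-linear term is observed separately. Bias reduction by extrapolation is studied in \cite{ZX,MS}. To our knowledge, no earlier lower bound for \eqref{iter} shows that the cost of separation survives adaptive step sizes or arbitrary estimators.

Three ingredients of our lower bound have precedents. The extra factor in the max-norm comes from the over-estimation effect that makes Q-learning suboptimal \cite{Li}. Changing an instance where an algorithm has not looked is standard in oracle complexity \cite{NY}. Passing from a prior to one fixed hard instance is the method of individual lower bounds \cite{AGK}.

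In the single-time-scale setting, parameter-free rates have been obtained by averaging \cite{NTG}. Horizon-dependent decaying schedules are known to reduce the need for tuning in stochastic gradient descent \cite{Ge,AK}, and the schedule of Section \ref{sec:free} is in that spirit.

\subsection{Notation}
The given norms on $\RR^{d_1}$ and $\RR^{d_2}$ are both written $\|\cdot\|$, while $|\cdot|$ is always Euclidean. For a random vector, $\Lt{X}=(\EE\|X\|^2)^{1/2}$. The all-ones vector is $\mathbf 1$, and $t_+=\max\{t,0\}$.

\section{Problem Formulation and Main Result}\label{sec:main}
We consider \eqref{iter} with a deterministic initial point, under the assumptions of \cite{CHB}. The first concerns the noise.

\begin{assumption}\label{as:noise}
All processes are adapted to a filtration $\{\FF_k\}$. We have $\PP(Z_{k+1}=j\mid\FF_k)=p(j|Z_k)$ for an irreducible kernel $p$ on a finite set. The sequences $M_{k+1}$ and $M'_{k+1}$ are martingale differences with $\|M_{k+1}\|+\|M'_{k+1}\|\le K(1+\|x_k\|+\|y_k\|)$.
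\end{assumption}

Let $\bar f$ and $\bar g$ be the averages of $f$ and $g$ under the stationary law of $p$.

\begin{assumption}\label{as:contr}
For each $y$, the map $\bar f(\cdot,y)$ is a $\lambda$-contraction, with fixed point $x^*(y)$. The map $y\mapsto\bar g(x^*(y),y)$ is a $\mu$-contraction, with fixed point $y^*$.
\end{assumption}

\begin{assumption}\label{as:lip}
For some $L\ge1$ and each $i$, the maps $f(\cdot,\cdot,i)$ and $g(\cdot,\cdot,i)$ are $L$-Lipschitz with respect to $\|x\|+\|y\|$.
\end{assumption}

We write $x^*=x^*(y^*)$, and
$$a=1-\lambda,\qquad b=1-\mu .$$
We next describe the algorithms to which the lower bound applies.

\begin{definition}\label{def:proc}
A \emph{profile} is a positive non-increasing sequence $\eps=(\eps_k)_{k\ge0}$. Its \emph{effective sample size} is
$$T_n=\sum_{k<n}\eps_k .$$
The history at time $k$ consists of an independent random seed and, for all $j\le k$, the variables $x_j,y_j,Z_j,M_j,M'_j$ and the exact values $f(x_j,y_j,Z_j)$ and $g(x_j,y_j,Z_j)$. An \emph{$\eps$-separated procedure} runs \eqref{iter} with step sizes that are measurable functions of the history at time $k$ and satisfy
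$$0\le\alpha_k\le1,\qquad 0\le\beta_k\le\min\{1,\eps_k\alpha_k\}.$$
It outputs an arbitrary measurable function $\hat y_n$ of the history at time $n$. It may depend on the horizon $n$ and on the parameters of the problem class.
\end{definition}

Any deterministic schedule in $(0,1]$ with $\beta_k/\alpha_k\to0$ is covered, with $\eps_k=\sup_{j\ge k}\beta_j/\alpha_j$ and $T_n=o(n)$.

To track the constants, we single out two subclasses.

\begin{definition}\label{def:class}
Fix $\lambda,\mu,L$, a noise level $\sigma>0$ and an integer $d\ge7$. Consider the instances with $d_1,d_2\le d$, with no Markovian noise, with $\|M_k\|,\|M'_k\|\le\sigma$, and with
$$\|x_0-x^*(y_0)\|\le s,\qquad \|y_0-y^*\|\le D:=Ls/b .$$
In the class $\Parb$ the norms are arbitrary and $s=\sigma/a$. In the class $\Peuc$ they are Euclidean and $s=\sigma/\sqrt a$.
\end{definition}

The radii $s$ and $D$ are the scales of the errors that the noise can cause when the fast step size is of order one. Our main result follows.

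\begin{theorem}\label{thm:lower}
Let $\lambda,\mu\in[1/2,1)$. Each of $\Parb$ and $\Peuc$ contains a family of instances, indexed by $\omega\in\{0,1\}^{\mathbb N}$, with the following properties. The noise in the fast iteration is i.i.d., and the slow iteration is scalar and noiseless. In $\Parb$, the fast norm is the max-norm. For every profile $\eps$, every $\eps$-separated procedure and every $n\ge0$,
\begin{equation}\label{eq:lower}
\int\PP_\omega\Big(|\hat y_n-y^*_\omega|\ge\frac{D}{6000\sqrt{N_n}}\Big)\,d\omega\ \ge\ \frac38,
\qquad N_n:=1+\frac{b\eps_0}{a}+bT_n,
\end{equation}
where $d\omega$ is the law of independent fair bits. Moreover, given an $\eps$-separated procedure for each $n$, there is a single $\omega$ for which the upper limit of the probability in \eqref{eq:lower} is at least $3/8$. If $\eps_k\to0$, then for this $\omega$,
$$\limsup_{n\to\infty}\ n\,\EE_\omega|\hat y_n-y^*_\omega|^2=\infty .$$
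\end{theorem}

The family does not depend on $n$, on $\eps$ or on the procedure. The proof is outlined in Section \ref{sec:outline} and completed in Appendix I. We have not optimized the numerical constants.

\subsection{Optimal Rate and Step Size Choice}
The bound is attained by the last iterate with deterministic step sizes. Put $\eps_*=a^2b/(32L^2)$.

\begin{theorem}\label{thm:upper}
Let $\eps$ be a profile with $\eps_0\le\eps_*$, and let
$$\alpha_k=\frac{\alpha_0}{1+\alpha_0bT_k},\qquad\beta_k=\eps_k\alpha_k .$$
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions \ref{as:noise}--\ref{as:lip}, there are $\alpha_*,C>0$, independent of $\eps$, such that for $0<\alpha_0\le\alpha_*$ and all $n\ge0$,
$$\EE\big[\|x_n-x^*\|^2+\|y_n-y^*\|^2\big]\le\frac{C}{1+\alpha_0bT_n}.$$
\item If $\alpha_0=1$, then $\EE\|y_n-y^*\|^2$ is at most $196\,dD^2/(1+bT_n)$ on $\Parb$, and at most $49D^2/(1+bT_n)$ on $\Peuc$.
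\end{enumerate}
\end{theorem}

The proof is in Appendix II. A profile with $\eps_0>\eps_*$ can be replaced by $\min\{\eps_k,\eps_*\}$, which reduces $T_n$ by a factor of at most $\eps_0/\eps_*$. Hence $1/(1+T_n)$ is the optimal order in $n$ for every profile.

Let $R_n(\mathcal P)$ be the infimum of $\sup_{\mathcal P}\EE\|\hat y_n-y^*\|^2$ over $\eps$-separated procedures. When $\eps_0\le\eps_*$ we have $N_n\le2(1+bT_n)$, so the two theorems give the following.

\begin{corollary}\label{cor:minimax}
Let $\lambda,\mu\in[1/2,1)$ and $\eps_0\le\eps_*$. For all $n\ge0$, up to constants that depend only on $d$,
$$R_n(\Parb)\asymp\frac{\sigma^2L^2}{(1-\lambda)^2(1-\mu)^2\big(1+(1-\mu)T_n\big)},\qquad
R_n(\Peuc)\asymp\frac{\sigma^2L^2}{(1-\lambda)(1-\mu)^2\big(1+(1-\mu)T_n\big)} .$$
\end{corollary}

\begin{remark}
Theorem \ref{thm:lower} limits the information produced by the iteration \eqref{iter}. It does not apply to algorithms that change the update directions or evaluate $g$ at other points. Since its slow iteration is noiseless, it also shows that the rate $1/n$ in \cite[Theorem 2]{CHB} depends essentially on the ratio staying away from zero.
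\end{remark}

\section{Removing the Separation}\label{sec:free}
By Theorem \ref{thm:lower}, the rate $1/n$ requires a ratio that does not vanish. The constant ratios in \cite{CHB,Chandak} must lie below a threshold that depends on the unknown system. This difficulty can be avoided by letting the ratio \emph{increase} along the run.

\begin{theorem}\label{thm:free}
Fix any $\bar\alpha,\bar\beta>0$. For a horizon $n$, let $k_0=\lceil n^{3/4}\rceil$ and
\begin{equation}\label{eq:free}
\alpha_k=\frac{\bar\alpha\,n^2}{(k+k_0)^3},\qquad\beta_k=\frac{\bar\beta\,n}{(k+k_0)^2}.
\end{equation}
For every instance satisfying Assumptions \ref{as:noise}--\ref{as:lip}, there are $C$ and $n_0$ such that for all $n\ge n_0$,
$$\EE\big[\|x_n-x^*\|^2+\|y_n-y^*\|^2\big]\le C/n .$$
\end{theorem}

The ratio in \eqref{eq:free} is proportional to $(k+k_0)/n$. It stays below the unknown threshold for a fixed fraction of the run, and by then the mean square error is $\OO(1/n)$. The remaining steps may be unstable, but their step sizes have a bounded sum, so they cost only a constant factor. In our proof (Appendix III), this factor can be exponentially large in the system parameters. If the horizon is unknown, one can make fresh runs of lengths $1,2,4,\dots$ and report the last completed one.

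\section{Proof Outline for Theorem \ref{thm:lower}}\label{sec:outline}
We show that, with probability at least $3/4$, the whole path $y_0,\dots,y_n$ stays above $y^*$ by a margin of order $D/\sqrt{N_n}$. The fixed point can then be moved within this margin without changing any observation. We first present one tool for each of these two steps.

\subsection{A Reciprocal Lyapunov Function}
A bound on the bias does not suffice, because adaptive step sizes can exploit the moments at which the fast error happens to be small.

\begin{remark}\label{rem:scalar}
Take $d_1=d_2=1$, $f=0$, $g=|x|$, $x_0=1$, and fair signs as fast noise. Under standard step sizes, $y_n$ has a bias of order $\sqrt{\alpha_n}$. Now choose $(\alpha_k,\beta_k)=(1,\eps_k)$ when $x_k=0$, and $(1/2,0)$ otherwise. Then $x_k\in\{0,\pm1\}$, and $x_k=0$ for a third of the steps in the long run. Moreover, $y_n=y_0\prod_{k<n:\,x_k=0}(1-\eps_k)$. For $\eps_k=(k+1)^{-1/3}$, this almost surely decays faster than any power of $n$.
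\end{remark}

We prevent such steering by using isotropic noise in six dimensions. There $|u|^{-2}$ is strictly superharmonic, a property familiar from proofs of transience for random walks. This yields a drift inequality that holds for all step sizes at once.

\begin{lemma}\label{lem:recip}
Let $\xi$ be uniform on the unit sphere of $\RR^6$. For all $u\ne0$ and $\alpha\in[0,1]$,
$$\EE\,|(1-\alpha)u+\alpha\xi|^{-2}\le(1-\alpha)|u|^{-2}+12 .$$
\end{lemma}

Thus the precision $|u|^{-2}$ gains at most a constant per step on average, while a step of size $\alpha$ uses up a fraction $\alpha$ of it.

\subsection{Hiding the Fixed Point}
For $\omega=(\omega_1,\omega_2,\dots)$ and $j\ge0$, let $\theta_j=4^{-j}D$ and $m_j=\sum_{i=1}^j\omega_i\theta_i$. Define
$$y^*_\omega=\sum_{i\ge1}\omega_i\theta_i\in[0,D/3],\qquad
\chi_\omega(y)=\sum_{i\ge1}\omega_i\min\Big\{\theta_i,\ \tfrac12(m_{i-1}+\theta_{i-1}-y)_+\Big\}.$$
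As $y$ decreases towards $y^*_\omega$, this function reveals the bits of $\omega$ one at a time.

\begin{lemma}\label{lem:chi}
The function $\chi_\omega$ is non-increasing and $\frac12$-Lipschitz, and $\chi_\omega(y^*_\omega)=y^*_\omega$. Its restriction to $[m_j+\theta_j,\infty)$ depends only on $\omega_1,\dots,\omega_j$.
\end{lemma}

\subsection{Proof Sketch}
In both families, $d_2=1$, $y_0=D$, $M'_k=0$, and
$$g_\omega(x,y)=\mu y+b\chi_\omega(y)+L\,w(x).$$
The fast noise is $M_k=\sigma\xi_k$ with $\xi_k$ i.i.d. The remaining data do not depend on $\omega$.
\begin{itemize}
\item \emph{Max-norm family.} Let $d_1=7$, $f(x)=\lambda(\max_ix(i))\mathbf 1$ and $w(x)=\frac17\sum_ix(i)$. Let $\xi_k$ be uniform on the Euclidean unit sphere of the six-dimensional space $\mathbf 1^\perp$. Let $x_0=u_0+(s/2)\mathbf 1$, where $u_0\perp\mathbf 1$ and $|u_0|=\sigma$.
\item \emph{Euclidean family.} Let $d_1=6$, $f(x)=\lambda x$ and $w(x)=|x|$. Let $\xi_k$ be uniform on the unit sphere, and let $|x_0|=s$.
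\end{itemize}
In each case $f$ is a $\lambda$-contraction with fixed point $0$, and $w$ is $1$-Lipschitz with $w(0)=0$. The slopes of $\mu y+b\chi_\omega(y)$ lie in $[\mu-b/2,\mu]\subset[0,\mu]$, and its fixed point is $y^*_\omega$. In the max-norm family, $\|x_0\|_\infty\le\sigma+s/2\le s$ because $a\le1/2$. So the families lie in $\Parb$ and $\Peuc$, respectively.

Fix an $\eps$-separated procedure and write $w_k=w(x_k)$. The first step bounds the total slow step size that can be spent while $w_k$ is small.

\begin{lemma}\label{lem:budget}
For both families and every $\omega$, almost surely $w_k>0$ for all $k$, and
$$\EE_\omega\sum_{k<n}\eps_k\alpha_k\Big(\frac{s}{w_k}\Big)^2\le169\Big(\frac{2\eps_0}{a}+12T_n\Big).$$
\end{lemma}

The slow error dominates a moving average of a multiple of $w_k$. Convexity of $t\mapsto t^{-2}$ then controls the whole slow path.

\begin{lemma}\label{lem:path}
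For both families and every $\omega$, almost surely $y_k>y^*_\omega$ for all $k$, and
$$\EE_\omega\max_{k\le n}\Big(\frac{D}{y_k-y^*_\omega}\Big)^2\le7000\,N_n .$$
\end{lemma}

Theorem \ref{thm:lower} follows by flipping a bit of $\omega$ that the path is unlikely to have reached.

\section{Applications to Reinforcement Learning and Optimization}\label{sec:app}
\subsection{Standard Separations and Extrapolation}
Richardson--Romberg extrapolation combines several runs with different step sizes, often driven by the same noise. The lower bound covers such schemes.

\begin{corollary}\label{cor:runs}
Suppose that $\ell$ runs of \eqref{iter} start from $(x_0,y_0)$, use independent or shared noise, and each obey the constraints of Definition \ref{def:proc}. Let the step sizes and $\hat y_n$ depend on the joint history. Then Theorem \ref{thm:lower} holds with $\ell N_n$ in place of $N_n$.
\end{corollary}

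The step sizes $\alpha_k\asymp k^{-\nu}$ and $\beta_k\asymp1/k$, with $0<\nu<1$, have a profile with $T_n\asymp n^\nu$. The minimax rate for this profile is therefore $n^{-\nu}$, for any fixed number of runs. At $\nu=2/3$ this is the rate in \cite[Theorem 1]{CHB}. Likewise, the logarithmic separation $\eps_k\asymp1/\log k$ used in \cite{SBM} has minimax rate $(\log n)/n$.

\subsection{Q-Learning with Polyak Averaging}
The fast iteration of the max-norm family is synchronous Q-learning for an MDP with one state, seven actions, discount factor $\lambda\in[1/2,1)$ and reward vector $\sigma\xi_{k+1}$. Write $Q_k=x_k$, so that $Q^*=0$, and let $\bar Q_{k+1}=\bar Q_k+\beta_k(Q_k-\bar Q_k)$ with $\bar Q_0=Q_0$.

\begin{corollary}\label{cor:polyak}
For this MDP and any adaptive step sizes that obey Definition \ref{def:proc},
$$\EE\|\bar Q_n-Q^*\|_\infty^2\ge\frac{\sigma^2}{2100\,(1-\lambda)^2\big(1+\eps_0/(1-\lambda)+T_n\big)} .$$
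\end{corollary}

\subsection{SSP Q-Learning and Learning GNE}
In \cite[Section V]{CHB}, three algorithms are shown to satisfy Assumptions \ref{as:noise}--\ref{as:lip} after their step sizes are multiplied by system-dependent constants:
\begin{itemize}
\item asynchronous SSP Q-Learning, for a finite MDP that is irreducible under every policy and is sampled by a fixed policy with full support;
\item asynchronous discounted Q-Learning with Polyak averaging, under the same sampling conditions;
\item primal-dual learning of the GNE of a strongly monotone game with Lipschitz gradients, linear constraints of full row rank, and noise as in Assumption \ref{as:noise}.
\end{itemize}
Such a rescaling changes only $\bar\alpha$ and $\bar\beta$, which are arbitrary in Theorem \ref{thm:free}. This proves the following.

\begin{corollary}
Each of these algorithms, run with the step sizes \eqref{eq:free} and $\bar\alpha=\bar\beta=1$, has mean square error $\OO(1/n)$ at time $n$.
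\end{corollary}

The corresponding bounds in \cite{CHB} are $\OO(1/n)$, $\OO(1/n)$ and $\OO(n^{-2/3})$, and each requires step sizes tuned to the system.

\section{Conclusion}
For Lipschitz contractive mappings, separating the time-scales by a profile $\eps$ reduces the effective sample size from $n$ to $\sum_{k<n}\eps_k$. Adaptive step sizes and post-processing cannot undo this loss, since the iterates stay away from the region that determines the solution. An increasing ratio restores the rate $1/n$ without tuning.

Two questions remain. Our lower bound uses six-dimensional i.i.d.\ noise, and we do not know the smallest dimension in which it holds with such noise. We also do not know whether a parameter-free deterministic schedule can attain $C/n$ with $C$ polynomial in the system parameters.

\section*{Appendix I: Proof for Theorem \ref{thm:lower}}
\subsection*{A. Proof for Lemma \ref{lem:recip}}
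The cases $\alpha\in\{0,1\}$ are immediate, so let $0<\alpha<1$. Put $z=(1-\alpha)|u|$ and $c=(1-\alpha)^3\ge1-3\alpha$, and call the expectation $J$. We must show that $J-c/z^2\le12$.

The angle $\vartheta$ between $u$ and $\xi$ has density
$$\frac{8}{3\pi}\sin^4\vartheta=\frac1\pi\Big(1-\frac43\cos2\vartheta+\frac13\cos4\vartheta\Big)\quad\text{on }[0,\pi].$$
For $0\le t<1$, the Fourier series of the Poisson kernel gives
$$\frac1\pi\int_0^\pi\frac{\cos m\vartheta}{1+t^2+2t\cos\vartheta}\,d\vartheta=\frac{(-t)^m}{1-t^2}.$$
With $R=\max\{z,\alpha\}$ and $t=\min\{z,\alpha\}/R$, we obtain
$$J=\frac1{R^2}\cdot\frac{1-\frac43t^2+\frac13t^4}{1-t^2}=\frac1{R^2}\Big(1-\frac{t^2}3\Big).$$
The last expression is also valid at $t=1$ by dominated convergence, since $1+t^2+2t\cos\vartheta\ge\sin^2\vartheta$. We now distinguish three cases, using that $3v-v^2/3\le27/4$ for all real $v$.
\begin{itemize}
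\item If $z\ge\alpha$, then $J-c/z^2\le3\alpha/z^2-\alpha^2/(3z^4)\le27/4$.
\item If $z<\alpha$ and $\alpha\ge0.3$, then $J\le\alpha^{-2}<12$.
\item If $z<\alpha<0.3$, then $c>1/3$, so $\tau/3+c/\tau$ decreases on $(0,1]$. With $\tau=z^2/\alpha^2$,
$$J-\frac c{z^2}=\frac{1-\tau/3-c/\tau}{\alpha^2}\le\frac{2/3-c}{\alpha^2}\le\frac3\alpha-\frac1{3\alpha^2}\le\frac{27}4 .$$
\end{itemize}
This proves the lemma. \qed

\subsection*{B. Proof for Lemma \ref{lem:chi}}
The $i$-th minimum in $\chi_\omega$ has slope $-1/2$ on $I_i=(m_{i-1}+2\theta_i,\ m_{i-1}+4\theta_i)$. It equals $\theta_i$ to the left of $I_i$ and $0$ to the right. The right endpoint of $I_{i+1}$ is $m_i+\theta_i\le m_{i-1}+2\theta_i$, so $I_{i+1}$ lies to the left of $I_i$. The intervals are thus disjoint, which gives monotonicity and the Lipschitz bound.

The same ordering shows that all terms with $i>j$ vanish on $[m_j+\theta_j,\infty)$. The remaining terms involve only $\omega_1,\dots,\omega_j$. Finally, $y^*_\omega\le m_{i-1}+\frac43\theta_i$ lies to the left of every $I_i$, so $\chi_\omega(y^*_\omega)=\sum_i\omega_i\theta_i=y^*_\omega$. \qed

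\subsection*{C. Proof for Lemma \ref{lem:budget}}
Let $\FF_k$ be generated by the seed and $\xi_1,\dots,\xi_k$. For fixed $\omega$, the step sizes $\alpha_k,\beta_k$ are $\FF_k$-measurable, and $\xi_{k+1}$ is independent of $\FF_k$. Since $\eps$ is non-increasing, every non-negative sequence $v_k$ satisfies
\begin{equation}\label{eq:abel}
\sum_{k<n}\eps_k(v_k-v_{k+1})\le\eps_0v_0 .
\end{equation}

\emph{Max-norm family.} Write $x_k=u_k+w_k\mathbf 1$ with $u_k\perp\mathbf 1$. Then
$$u_{k+1}=(1-\alpha_k)u_k+\alpha_k\sigma\xi_{k+1},\qquad
w_{k+1}=(1-a\alpha_k)w_k+\alpha_k\lambda\max_iu_k(i).$$
Let $p_k=\sigma^2/|u_k|^2$, so that $p_0=1$. Lemma \ref{lem:recip} gives
$$\EE[p_{k+1}\mid\FF_k]\le(1-\alpha_k)p_k+12 .$$
In particular $\EE p_k<\infty$, so $u_k\ne0$ almost surely. Also $\EE[\alpha_kp_k]\le\EE p_k-\EE p_{k+1}+12$, and \eqref{eq:abel} yields
\begin{equation}\label{eq:psum}
\EE\sum_{k<n}\eps_k\alpha_kp_k\le\eps_0+12T_n .
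\end{equation}

If $u\perp\mathbf 1$ and $m=\max_iu(i)$, then $m\mathbf 1-u$ has non-negative entries with sum $7m$. Hence $7m^2+|u|^2=|m\mathbf 1-u|^2\le49m^2$, and $\lambda m\ge|u|/(2\sqrt{42})\ge|u|/13$. Since $s=\sigma/a$, it follows that
$$\frac{13w_{k+1}}s\ge(1-a\alpha_k)\frac{13w_k}s+a\alpha_k\frac{|u_k|}\sigma .$$
As $w_0=s/2$, all $w_k$ are positive. Let $t_k=(s/(13w_k))^2$, so that $t_0\le1$. The function $t\mapsto t^{-2}$ is convex and decreasing, and therefore
$$t_{k+1}\le(1-a\alpha_k)t_k+a\alpha_kp_k .$$
Equivalently, $\alpha_kt_k\le(t_k-t_{k+1})/a+\alpha_kp_k$. By \eqref{eq:abel} and \eqref{eq:psum},
$$\EE\sum_{k<n}\eps_k\alpha_kt_k\le\frac{\eps_0}a+\eps_0+12T_n,$$
which implies the claim.

\emph{Euclidean family.} The vector $u_k=ax_k/\sigma$ satisfies $u_{k+1}=(1-a\alpha_k)u_k+a\alpha_k\xi_{k+1}$. Let $t_k=(s/w_k)^2=a/|u_k|^2$, so that $t_0=1$. Lemma \ref{lem:recip}, with step size $a\alpha_k$, gives
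$$\EE[t_{k+1}\mid\FF_k]\le(1-a\alpha_k)t_k+12a .$$
Hence $w_k>0$ almost surely, and \eqref{eq:abel} gives $\EE\sum_{k<n}\eps_k\alpha_kt_k\le\eps_0/a+12T_n$. \qed

\subsection*{D. Proof for Lemma \ref{lem:path}}
Let $\eta_k=y_k-y^*_\omega$, so that $\eta_0\ge2D/3$. If $\eta_k>0$, Lemma \ref{lem:chi} gives $y_k-\chi_\omega(y_k)\le\frac32\eta_k$. With $\gamma_k=\frac32b\beta_k\in[0,\frac34]$, we get
$$\eta_{k+1}=\eta_k-b\beta_k\big(y_k-\chi_\omega(y_k)\big)+\beta_kLw_k\ge(1-\gamma_k)\eta_k+\gamma_k\frac{2Lw_k}{3b}>0 .$$
So all $\eta_k$ are positive. Let $q_k=(D/\eta_k)^2$. By convexity, $D=Ls/b$ and $\beta_k\le\eps_k\alpha_k$,
$$q_{k+1}\le(1-\gamma_k)q_k+\frac94\gamma_k\Big(\frac s{w_k}\Big)^2\le q_k+\frac{27}8\,b\,\eps_k\alpha_k\Big(\frac s{w_k}\Big)^2 .$$
The added terms are non-negative, so their sum over $k<n$ bounds $\max_{k\le n}q_k-q_0$ on every path. By Lemma \ref{lem:budget},
$$\EE_\omega\max_{k\le n}q_k\le\frac94+\frac{27}8\cdot169\Big(\frac{2b\eps_0}a+12bT_n\Big)\le7000N_n . \qed$$

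\subsection*{E. Proof for Theorem \ref{thm:lower}}
Let $j$ be the least integer with $16^j\ge28000N_n$. Then $4^j<670\sqrt{N_n}$, and hence
$$\frac{\theta_{j+1}}2=\frac D{8\cdot4^j}>\frac D{6000\sqrt{N_n}} .$$
Fix $\omega$, and let $\omega'$ be obtained by flipping bit $j+1$. Run the procedure on both instances with the same seed and the same noise. Let $G$ be the event that the run on $\omega$ has $y_k-y^*_\omega>\theta_j$ for all $k\le n$. By Lemma \ref{lem:path} and Markov's inequality,
$$\PP(G)\ge1-7000N_n/16^j\ge3/4 .$$

On $G$ we have $y_k>m_j+\theta_j$ for all $k\le n$. In this region $g_\omega=g_{\omega'}$ by Lemma \ref{lem:chi}. By induction on $k$, the two runs have the same history up to time $n$ on $G$, and so they return the same $\hat y_n$. Since $|y^*_\omega-y^*_{\omega'}|=\theta_{j+1}$, at least one of the two errors is at least $\theta_{j+1}/2$.

Let $\pi_n(\omega)$ be the probability in \eqref{eq:lower}. It is measurable in $\omega$, because $\chi_\omega(y)$ is jointly continuous and the procedure is measurable. We have shown that $\pi_n(\omega)+\pi_n(\omega')\ge3/4$. Flipping a bit preserves $d\omega$, so integration proves \eqref{eq:lower}.

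Since $\pi_n\le1$, Fatou's lemma applied to $1-\pi_n$ gives $\int\limsup_n\pi_n\,d\omega\ge3/8$. Hence some $\omega$ has $\limsup_n\pi_n(\omega)\ge3/8$. For this $\omega$, $\limsup_nN_n\EE_\omega|\hat y_n-y^*_\omega|^2>0$. If $\eps_k\to0$, then $N_n=o(n)$, and the last claim follows. \qed

\section*{Appendix II: Proof for Theorem \ref{thm:upper}}
In this appendix, the step sizes for $0\le k\le n$ are deterministic, positive and non-increasing, and they satisfy
\begin{equation}\label{eq:S}
\alpha_0\le1,\qquad\beta_k\le\eps_*\alpha_k\ \ (k\le n),\qquad\alpha_k/\alpha_{k+1}\le1+b\beta_k\ \ (k<n).
\end{equation}
The schedule of Theorem \ref{thm:upper} has these properties, with equality in the last. They imply that
\begin{equation}\label{eq:slow}
\beta_k\le a\alpha_k/32,\qquad\alpha_{k+1}\ge(1-b\beta_k)\alpha_k,\qquad\sqrt{\alpha_{k+1}}\ge(1-b\beta_k/2)\sqrt{\alpha_k}.
\end{equation}
We also use that $x^*(\cdot)$ is $(L/a)$-Lipschitz \cite[Lemma 2]{CHB}.

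\subsection*{A. Averaged Noise}
Let $h_k=f(x_k,y_k,Z_k)-\bar f(x_k,y_k)+M_{k+1}$, and define $h'_k$ in the same way from $g$ and $M'$. Following \cite{Chandak}, set $U_0=0$, $V_0=0$, and
$$U_{k+1}=(1-\alpha_k)U_k+\alpha_kh_k,\qquad V_{k+1}=(1-\beta_k)V_k+\beta_kh'_k .$$
Then $\tilde x_k=x_k-U_k$ and $\tilde y_k=y_k-V_k$ satisfy
$$\tilde x_{k+1}=(1-\alpha_k)\tilde x_k+\alpha_k\bar f(x_k,y_k),\qquad\tilde y_{k+1}=(1-\beta_k)\tilde y_k+\beta_k\bar g(x_k,y_k).$$
Write $e_k=\Lt{\tilde x_k-x^*(\tilde y_k)}$ and $r_k=\Lt{\tilde y_k-y^*}$.

\begin{lemma}\label{lem:mart}
Let $(\gamma_k,\rho)$ be either $(\alpha_k,1)$ or $(\beta_k,\eps_*)$. Let $\zeta_k$ be martingale differences in dimension at most $d$, with $\Lt{\zeta_k}\le\sigma$. If $G_0=0$ and $G_{k+1}=(1-\gamma_k)G_k+\gamma_k\zeta_{k+1}$, then $\Lt{G_k}^2\le2d\rho\sigma^2\alpha_k$. For a Euclidean norm, the factor $d$ can be omitted.
\end{lemma}
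\begin{proof}
For a Euclidean norm, orthogonality, induction and $\gamma_k\le\rho\alpha_k$ give
$$\EE|G_{k+1}|^2\le\rho\sigma^2\alpha_k\big(2(1-\gamma_k)^2+\gamma_k\big).$$
The last factor is at most $2-\alpha_k$ in the first case and at most $2-2\beta_k$ in the second. Both are at most $2(1-b\beta_k)$, so \eqref{eq:slow} closes the induction. For a general norm, apply this to a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt d\,\|\cdot\|$, which exists by John's theorem.
\end{proof}

\begin{lemma}\label{lem:comp}
Suppose that $\phi_k\ge\Lt{U_k}+L\Lt{V_k}$ and $\phi_{k+1}\ge(1-b\beta_k/2)\phi_k$. If the bounds
$$e_k\le2\phi_k/a,\qquad r_k\le6L\phi_k/(ab)$$
hold for $k=0$, then they hold for all $k\le n$.
\end{lemma}
\begin{proof}
Comparing $(x_k,y_k)$ with $(x^*(\tilde y_k),\tilde y_k)$ gives
$$\Lt{\bar f(x_k,y_k)-x^*(\tilde y_k)}\le\lambda e_k+\phi_k,\qquad\Lt{\bar g(x_k,y_k)-y^*}\le\mu r_k+L(e_k+\phi_k).$$
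Assume the bounds at time $k$, so that $e_k+\phi_k\le3\phi_k/a$. Then
$$r_{k+1}\le(1-b\beta_k)r_k+\frac{3L\beta_k\phi_k}a\le\frac{6L\phi_k}{ab}\Big(1-\frac{b\beta_k}2\Big)\le\frac{6L\phi_{k+1}}{ab}.$$
The target of the fast iteration moves by
$$\Delta_k:=\Lt{x^*(\tilde y_{k+1})-x^*(\tilde y_k)}\le\frac{L\beta_k}a\Big(2r_k+\frac{3L\phi_k}a\Big)\le\frac{15L^2\beta_k\phi_k}{a^2b}\le\frac{\alpha_k\phi_k}2 .$$
Therefore
$$e_{k+1}\le(1-a\alpha_k)e_k+\alpha_k\phi_k+\Delta_k\le\frac{2\phi_k}a\Big(1-\frac{a\alpha_k}4\Big)\le\frac{2\phi_{k+1}}a .\qedhere$$
\end{proof}

\subsection*{B. Proof for Part (b)}
Here $\alpha_0=1$ and $\alpha_n=1/(1+bT_n)$. On $\Parb$, Lemma \ref{lem:mart} gives
$$\Lt{U_k}+L\Lt{V_k}\le(1+L\sqrt{\eps_*})\,\sigma\sqrt{2d\alpha_k}\le2\sigma\sqrt{d\alpha_k}=:\phi_k .$$
The hypotheses of Lemma \ref{lem:comp} follow from \eqref{eq:slow} and Definition \ref{def:class}. Hence $\Lt{y_n-y^*}\le r_n+\phi_n\le14D\sqrt{d\alpha_n}$.

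On $\Peuc$ we do not subtract $U_k$. Let $e'_k=\Lt{x_k-x^*(\tilde y_k)}$ and $\psi_k=s\sqrt{\alpha_k}$. Lemma \ref{lem:mart} gives $L\Lt{V_k}\le a\psi_k/4$. We claim that
$$e'_k\le2\psi_k,\qquad r_k\le6L\psi_k/b .$$
This holds for $k=0$. If it holds at time $k$, then $\Lt{g(x_k,y_k)-y^*}\le\mu r_k+3L\psi_k$. As in Lemma \ref{lem:comp}, we get $r_{k+1}\le6L\psi_{k+1}/b$ and
$$\Delta_k\le15L^2\beta_k\psi_k/(ab)\le a\alpha_k\psi_k/2 .$$
The vector $x_{k+1}-\alpha_kM_{k+1}-x^*(\tilde y_{k+1})$ is $\FF_k$-measurable, and its $L^2$ norm is at most
$$(1-a\alpha_k)e'_k+\alpha_kL\Lt{V_k}+\Delta_k\le2\psi_k(1-a\alpha_k/2).$$
It is orthogonal in $L^2$ to $M_{k+1}$, and $\alpha_k^2\sigma^2=a\alpha_k\psi_k^2$. Thus
$$(e'_{k+1})^2\le4\psi_k^2(1-a\alpha_k/2)^2+a\alpha_k\psi_k^2\le4\psi_k^2(1-a\alpha_k/2)\le4\psi_{k+1}^2 .$$
The claim follows, and $\Lt{y_n-y^*}\le r_n+\Lt{V_n}\le7D\sqrt{\alpha_n}$. \qed

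\subsection*{C. Proof for Part (a)}
Let $z_k=\Lt{x_k-x^*}+\Lt{y_k-y^*}$ and $\Pi_k=\prod_{j<k}(1-b\beta_j/2)$. By \eqref{eq:slow}, $\Pi_k\le\sqrt{\alpha_k/\alpha_0}$. Part (a) is therefore a consequence of the next lemma.

\begin{lemma}\label{lem:general}
Under Assumptions \ref{as:noise}--\ref{as:lip}, there are $\alpha_*\in(0,1]$ and $C$, independent of $n$ and of the step sizes, such that \eqref{eq:S} and $\alpha_0\le\alpha_*$ imply $z_k\le C(\sqrt{\alpha_k}+\Pi_k)$ for all $k\le n$.
\end{lemma}
\begin{proof}
Let $S=\max_{k\le n}(1+\Lt{x_k}+\Lt{y_k})$, which is finite by linear growth. The constants $C_0,\dots,C_3$ below depend only on the instance.

The Poisson equation
$$\Phi(x,y,i)-\sum_jp(j|i)\Phi(x,y,j)=f(x,y,i)-\bar f(x,y)$$
has a solution that is Lipschitz in $(x,y)$, and hence of linear growth \cite[Appendix I-B]{CHB}. Put $\Phi_k=\Phi(x_k,y_k,Z_k)$. Then
\begin{equation}\label{eq:poisson}
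h_k=\zeta_{k+1}+\Phi_k-\Phi_{k+1}+\varrho_k,
\end{equation}
where
$$\zeta_{k+1}=M_{k+1}+\Phi(x_k,y_k,Z_{k+1})-\sum_jp(j|Z_k)\Phi(x_k,y_k,j),\qquad\varrho_k=\Phi_{k+1}-\Phi(x_k,y_k,Z_{k+1}).$$
The $\zeta_{k+1}$ are martingale differences. Up to time $n$,
\begin{equation}\label{eq:sizes}
\Lt{\zeta_{k+1}}\le C_0S,\qquad\Lt{\Phi_k}\le C_0S,\qquad\Lt{\varrho_k}\le C_0S(\alpha_k+\beta_k).
\end{equation}
The same decomposition and bounds hold for $h'_k$.

Let $\gamma_k$ be $\alpha_k$ or $\beta_k$, according to whether we bound $U_k$ or $V_k$. Lemma \ref{lem:mart} bounds the contribution of $\zeta$ by a constant times $S\sqrt{\alpha_k}$. The remaining contribution $H_k$ satisfies $H_0=0$ and
$$H_{k+1}=(1-\gamma_k)H_k+\gamma_k(\Phi_k-\Phi_{k+1}+\varrho_k).$$
For $H'_k=H_k+\gamma_k\Phi_k$, this becomes
$$H'_{k+1}=(1-\gamma_k)H'_k+\gamma_k^2\Phi_k-(\gamma_k-\gamma_{k+1})\Phi_{k+1}+\gamma_k\varrho_k .$$
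Let $\tau_k=\Lt{H'_k}+C_0S\gamma_k$, which is at least $\Lt{H_k}$. Since $\gamma_k$ is non-increasing, \eqref{eq:sizes} gives
$$\tau_0\le2C_0S\gamma_0,\qquad\tau_{k+1}\le(1-\gamma_k)\tau_k+4C_0S\gamma_k\alpha_k .$$
Using $\alpha_k\le\sqrt{\alpha_k}$, $\gamma_k\ge b\beta_k$ and \eqref{eq:slow}, induction yields $\tau_k\le8C_0S\sqrt{\alpha_k}$. We conclude that
$$\Lt{U_k}+L\Lt{V_k}\le C_1S\sqrt{\alpha_k}.$$

Apply Lemma \ref{lem:comp} with $\phi_k=C_1S\sqrt{\alpha_k}+(e_0+r_0)\Pi_k$. It gives
$$z_k\le\phi_k+e_k+(1+L/a)r_k\le C_2\phi_k .$$
In particular, $S\le C_3+C_1C_2S\sqrt{\alpha_0}$. If $\alpha_0\le\alpha_*:=\min\{1,(2C_1C_2)^{-2}\}$, then $S\le2C_3$, and the lemma follows.
\end{proof}

\section*{Appendix III: Proof for Theorem \ref{thm:free}}
Constants here may depend on the instance and on $\bar\alpha,\bar\beta$, but not on $n$. Let
$$\delta=\min\{1,\ b\bar\beta/7,\ \eps_*\bar\alpha/\bar\beta\},\qquad n_1=\lfloor\delta n\rfloor-k_0 .$$
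Take $n$ so large that $n_1\ge k_0$, $\lfloor\delta n\rfloor\ge\delta n/2$ and $\bar\alpha n^{-1/4}\le\alpha_*$. The last condition ensures that $\alpha_0\le\alpha_*$.

\emph{Up to time $n_1$.} For $k\le n_1$, the number $t=k+k_0$ is at most $\delta n$. Hence
$$\frac{\beta_k}{\alpha_k}=\frac{\bar\beta t}{\bar\alpha n}\le\eps_*,\qquad\frac{\alpha_k}{\alpha_{k+1}}=\Big(1+\frac1t\Big)^3\le1+\frac7t\le1+b\beta_k .$$
So Lemma \ref{lem:general} applies up to time $n_1$. We have $\alpha_{n_1}\le C/n$. Also
$$\sum_{k<k_0}\beta_k\ge\frac{\bar\beta n}{4k_0}\ge\frac{\bar\beta n^{1/4}}8,$$
which gives $\Pi_{n_1}\le\exp(-b\bar\beta n^{1/4}/16)$. Therefore $z_{n_1}\le C/\sqrt n$.

\emph{From $n_1$ to $n$.} On this interval $\alpha_k,\beta_k\le C/n$. By linear growth, $1+\|x_k\|+\|y_k\|$ increases by a factor of at most $1+C/n$ per step. Thus \eqref{eq:poisson} and \eqref{eq:sizes}, which do not use \eqref{eq:S}, hold here with $S\le C$.

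Sum \eqref{eq:poisson} with weights $\alpha_j$. The martingale part is $\OO(n^{-1/2})$ in $L^2$, by orthogonality in an equivalent Euclidean norm. The differences $\Phi_j-\Phi_{j+1}$ contribute $\OO(1/n)$, by summation by parts and monotonicity of the step sizes. The terms $\varrho_j$ also contribute $\OO(1/n)$. The same applies to $h'_j$ with weights $\beta_j$. So for $n_1\le k\le n$,
$$\Big\|\sum_{j=n_1}^{k-1}\alpha_jh_j\Big\|_{L^2}+\Big\|\sum_{j=n_1}^{k-1}\beta_jh'_j\Big\|_{L^2}\le\frac C{\sqrt n}.$$
The drifts $\bar f(x,y)-x$ and $\bar g(x,y)-y$ are Lipschitz and vanish at $(x^*,y^*)$. Summing \eqref{iter} from $n_1$ therefore gives
$$z_k\le\frac C{\sqrt n}+\frac Cn\sum_{j=n_1}^{k-1}z_j .$$
By the discrete Gronwall inequality, $z_n\le Ce^C/\sqrt n$. \qed

\section*{Appendix IV: Proofs for Applications}
\subsection*{A. Proof for Corollary \ref{cor:runs}}
Lemmas \ref{lem:budget} and \ref{lem:path} apply to each run, with $\FF_k$ generated by the seed and the past noise of all runs. By a union bound, the probability that some run has $y_k-y^*_\omega\le\theta_j$ for some $k\le n$ is at most $7000\,\ell N_n/16^j$. Outside this event, the joint histories under $\omega$ and $\omega'$ coincide. The argument of Appendix I-E now applies with $\ell N_n$ in place of $N_n$. \qed

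\subsection*{B. Proof for Corollary \ref{cor:polyak}}
The proof of Lemma \ref{lem:budget} involves only the fast iteration, so it applies here. The mean $\bar w_k$ of the entries of $\bar Q_k$ satisfies $\bar w_0=s/2$ and $\bar w_{k+1}=(1-\beta_k)\bar w_k+\beta_kw_k>0$. By convexity,
$$\EE\Big(\frac s{\bar w_n}\Big)^2\le4+\EE\sum_{k<n}\eps_k\alpha_k\Big(\frac s{w_k}\Big)^2\le2100\Big(1+\frac{\eps_0}a+T_n\Big).$$
Finally, $\EE\|\bar Q_n\|_\infty^2\ge\EE\bar w_n^2\ge1/\EE[\bar w_n^{-2}]$ by Jensen's inequality, and $s=\sigma/a$. \qed

\begin{thebibliography}{99}
\bibitem{CHB} S. Chandak, S. U. Haque and N. Bambos, ``Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise,'' arXiv:2503.18391, 2025.
\bibitem{Borkar} V. S. Borkar, ``Stochastic approximation with two time scales,'' \emph{Systems \& Control Letters}, vol. 29, 1997.
\bibitem{SA} D. Sarkar and V. Aggarwal, ``Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it,'' arXiv:2606.14488, 2026.
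\bibitem{LBG} D. R. Lamouri, D. Baudry and N. Gast, ``The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes,'' arXiv:2609.20409, 2026.
\bibitem{KT} V. R. Konda and J. N. Tsitsiklis, ``Convergence rate of linear two-time-scale stochastic approximation,'' \emph{Annals of Applied Probability}, vol. 14, 2004.
\bibitem{HLZ} Y. Han, X. Li and Z. Zhang, ``Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation,'' arXiv:2401.03893, 2024.
\bibitem{Doan} T. T. Doan, ``Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance,'' \emph{IEEE Transactions on Automatic Control}, vol. 68, 2023.
\bibitem{Chandak} S. Chandak, ``$O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation,'' arXiv:2504.19375, 2025.
\bibitem{BC} M. Bravo and R. Cominetti, ``Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds,'' arXiv:2208.04193, 2022.
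\bibitem{ZX} Y. Zhang and Q. Xie, ``Steady-state convergence of stochastic approximation,'' arXiv:2609.14922, 2026.
\bibitem{MS} A. Ch. Madhusudanarao and R. Singh, ``Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation,'' arXiv:2610.10246, 2026.
\bibitem{Li} G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi, ``Is Q-learning minimax optimal? A tight sample complexity analysis,'' \emph{Operations Research}, vol. 72, 2024.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{AGK} A. Antos, L. Gy\"orfi and M. Kohler, ``Lower bounds on the rate of convergence of nonparametric regression estimates,'' \emph{Journal of Statistical Planning and Inference}, vol. 83, 2000.
\bibitem{NTG} A. Naskar, G. Thoppe and V. Gupta, ``Parameter-free optimal rates for nonlinear semi-norm contractions with applications to $Q$-learning,'' arXiv:2508.05984, 2025.
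\bibitem{Ge} R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli, ``The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares,'' \emph{NeurIPS}, 2019.
\bibitem{AK} A. Attia and T. Koren, ``Benefits of learning rate annealing for tuning-robustness in stochastic optimization,'' preprint, 2025.
\bibitem{SBM} R. Singh, V. S. Borkar and E. Moulines, ``Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise,'' arXiv:2609.34791, 2026.
\end{thebibliography}

\end{document}
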